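# The Value of Surprise in Intertemporal Price Discrimination: When Predictable Sales Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist commits to a pricing policy for a stationary stream of risk-neutral strategic customers, who differ in their valuations and can wait for different numbers of periods, at most $S$. Besbes and Lobel (2015) found the best deterministic policy. We let the firm choose any stochastic price process, together with any announcements. Suppose customers observe the history. If each patience class has a concave revenue curve and monopoly prices are nonincreasing in patience, we prove that randomness has no value: a deterministic cycle of length at most $2S$ is optimal among all policies. For arbitrary demand, a deterministic calendar of nested sales earns more than 45% of the optimal stochastic revenue, and no policy earns more than $1+\frac12\lceil\log_2(S+1)\rceil$ times the best fixed price. The latter bound is tight when $S+1$ is a power of two. Exact optimality can fail without concavity, without the ordering of monopoly prices, or without an observable history. When new customers cannot see the past, randomness can multiply revenue by a factor of order $\log S$.

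*Keywords:* intertemporal pricing; randomized promotions; strategic customers; nested sales; optimal stopping; stockpiling

## 1. Introduction

Many retailers hold sales on a schedule that their customers know. This appears to give something away. A customer who knows that a sale is coming waits for it, whereas one who is unsure may buy today to avoid going without. A firm that can commit to its prices can also commit to a lottery over them, so why should it be predictable?

Besbes and Lobel (2015) explain scheduled sales as price discrimination among customers with different valuations and patience. They show that the best deterministic price sequence is a short cycle, and they find numerically that it often consists of nested sales. In their model, however, predictability is an assumption. The present paper derives it. We keep their customers and allow every stochastic price process, including flash sales, serially correlated discounts, and sales that are partly announced in advance.

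**Main Contributions.** Our first three results assume that the history of prices and announcements is public.

1. If revenue curves are concave and more patient classes have weakly lower monopoly prices, then the best deterministic cycle is exactly optimal among all stochastic policies (Theorem 1). If, in addition, each window length divides the next, then perfectly nested sales are optimal (Corollary 1).
2. For arbitrary demand, a deterministic power-of-two calendar earns more than 45% of the optimal stochastic revenue (Theorem 2).
3. When the longest window is $2^K$ periods, the supremum over instances of the gain over a fixed price is exactly a factor $1+K/2$, with or without randomness (Theorem 3).
4. None of the three conditions behind exact optimality can be dropped (Proposition 1). If the history is hidden from new customers, deterministic policies do not even guarantee a constant fraction of the revenue (Theorem 4).

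One cannot prove the first result by drawing a price path and disclosing it, because disclosure changes who buys and when. Nor is concavity enough. The main step is a smoothing lemma, which turns any stochastic policy into a random partition of the customers' windows into rectangles, with less variable prices that are monotone on each rectangle. We then show that such a partition earns no more than a deterministic price sequence.

**Related Literature.** Deterministic intertemporal pricing goes back to Stokey (1979) and Conlisk et al. (1984). We take from Besbes and Lobel (2015) the model, the geometry of effective price tables, and the bound $2S$ on deterministic cycles.

The closest study of random sales is Chen et al. (2023). They compare randomized promotions with cyclic pricing in a two-segment market and find that neither dominates. Dilmé and Garrett (2022) show that random discounts are optimal against risk-averse buyers. Salop (1977) shows that a monopolist can use price noise to separate customers by their cost of information, and our hidden-history constructions are in that spirit.

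Other papers study a single buyer with a private deadline. Mashiah et al. (2022) show that mixed price sequences can beat pure ones. Deterministic menus are optimal under decreasing marginal revenue (Fiat et al. 2016), and also when lotteries can be bought repeatedly (Chawla et al. 2021). These results do not settle our question. A menu gives each deadline its own price, while one posted price must serve all overlapping cohorts at once. To our knowledge, neither exact nor constant-factor optimality of deterministic prices was known in the stationary window model.

Several tools are borrowed. The representation of a stopping problem by capped prices is a discrete version of an idea in Weitzman (1979) and Bank and Föllmer (2003). The monotonicity of diagonal averages is a special case of Efron (1965). Our tilings correspond to binary trees, as in Vuillemin (1980). For deterministic policies, the constant in Theorem 3 reflects the divide-and-conquer recurrence studied by McIlroy (1974).

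**Proofs.** All proofs are in the appendix. The only nonstandard result used without proof is the cycle bound stated in §2.

## 2. Model

A customer who arrives in period $a$ and must buy by period $b$ has *window* $[a,b]$, of *length* $n=b-a+1$. Customers wait at most $S\ge1$ periods, so $n\le N:=S+1$. In each period $1,2,\dots$, a mass $\gamma_n\ge0$ of customers with window length $n$ arrives. They have unit demand, and their valuations have distribution $F_n$ on $[0,\bar V]$. The *revenue curve* of class $n$ is
$$R_n(p)=\gamma_n\,p\,\bar F_n(p),$$
where $\bar F_n(p)$ is the fraction with valuation at least $p$. We set $R_n=0$ for $n>N$.

A *policy* consists of a filtration $(\mathcal F_t)$ and adapted prices $p_t\in[0,\bar V]$. The firm commits to the policy. In period $t$, every customer knows $\mathcal F_t$, which contains all prices and announcements so far. We write $E_t$ for expectation given $\mathcal F_t$, use regular conditional distributions, and omit "almost surely."

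Customers are risk neutral, stop optimally, and buy when indifferent. Counting a failure to buy as a cost of $v$, the optimal expected cost of a customer with valuation $v$ satisfies
$$C_{b+1,b}(v)=v,\qquad C_{a,b}(v)=\min\{p_a,\;E_aC_{a+1,b}(v)\}.\tag{1}$$
It is nonincreasing in $b$. She buys at the first $t\in[a,b]$ with $p_t\le E_tC_{t+1,b}(v)$, if there is one.

Let $\mathrm{Rev}_T$ be the expected revenue from customers whose windows lie in $[1,T]$. The firm maximizes the revenue rate $\limsup_T\mathrm{Rev}_T/T$. Denote its suprema over constant, deterministic, and arbitrary policies by
$$R^{\rm fix}\le R^{\rm det}\le R^{\rm rand}.$$

We use the following part of Theorem 1 of Besbes and Lobel (2015): *among deterministic policies with prices in a given finite set, some cycle of length at most $2S$ is optimal.*

Our exact result requires two conditions on demand.

**Assumption 1 (Concavity).** For some $\bar p\in(0,\bar V]$, every $R_n$ is concave on $[0,\bar p]$ and satisfies $R_n(p)\le R_n(\bar p)$ for $p\ge\bar p$.

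**Assumption 2 (Ordered Monopoly Prices).** There are prices $m_1\ge\dots\ge m_N$ such that $m_n$ maximizes $R_n$.

When both hold, we may take $m_n\le\bar p$, and we set $m_n=m_N$ for $n>N$. Each $R_n$ is then continuous on $[0,\bar p]$, since it is concave, left-continuous, and at most $\gamma_np$.

**Discussion of the Assumptions.** Assumption 1 is decreasing marginal revenue over the relevant range of prices. Assumption 2 is the usual reason for holding sales: the firm would like to charge patient customers less. Both hold, for example, when $\bar F_n(p)=(1-p/\theta_n)^+$ with $\theta_1\ge\dots\ge\theta_N\ge\theta_1/2$. Class sizes are unrestricted. A public history describes regular shoppers and markets with price trackers, and we relax it in §5.

## 3. Optimality of Predictable Sales

### 3.1. Effective Prices Under Uncertainty

Under a deterministic policy, a customer in effect faces the lowest price in her window. A random policy has a similar description. For a random variable $X\in[0,\bar V]$, define the *cap*
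$$z_t(X)=\max\{v\in[0,\bar V]:E_t\min(v,X)\le p_t\}.$$
The cap is nonincreasing in $X$ and equals $\bar V$ when $E_tX\le p_t$. Since $v\mapsto E_t\min(v,X)$ is continuous and nondecreasing,
$$E_t\min\{v,z_t(X),X\}=\min\{p_t,\;E_t\min(v,X)\}\quad\text{for all }v\in[0,\bar V].\tag{2}$$
Define the *effective prices* by
$$e_{b+1,b}=\bar V,\qquad e_{a,b}=\min\{z_a(e_{a+1,b}),\;e_{a+1,b}\}.\tag{3}$$

**Lemma 1.** *We have $C_{a,b}(v)=E_a\min(v,e_{a,b})$. A customer with window $[a,b]$ and valuation $v$ pays $E[e_{a,b}\mathbf 1\{e_{a,b}\le v\}]$ in expectation. Hence*
$$\mathrm{Rev}_T=\sum_{[a,b]\subseteq[1,T]}E\,R_{b-a+1}(e_{a,b}).$$

For deterministic prices, (3) gives the minimum price in the window. In general, it may give a price that is never posted. If today's price is 3 and tomorrow's is equally likely to be 0 or 10, then the effective price for the two days is 0 or 6. Moreover, the cap depends on the deadline, so one posted price can act as several different prices. This is the extra power of randomness.

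### 3.2. Smoothing the Effective Price Table

Arrange the windows in a table with arrival dates as rows and deadlines as columns. A *rectangle* is a set of windows
$$\{[a,b]:\alpha\le a\le t\le b\le\beta\},$$
which we write as $[\alpha,t]\times[t,\beta]$.

**Definition 1.** A *tiling* of a nonempty interval $[\alpha,\beta]$ chooses a *root* $t$, assigns to it the rectangle $Q_t=[\alpha,t]\times[t,\beta]$, and recursively tiles $[\alpha,t-1]$ and $[t+1,\beta]$. The roots of these subintervals are the *children* of $t$.

A tiling partitions the windows contained in the interval. For a deterministic policy, choosing the cheapest date as the root at every step makes the effective price constant on each rectangle. The next lemma recovers part of this structure for every stochastic policy.

**Lemma 2 (Smoothing).** *For every policy and every $T$, there are a random tiling of $[1,T]$ and random variables $f_{a,b}\in[0,\bar V]$ such that:*

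*(i) within each rectangle, $f$ is nondecreasing with respect to inclusion of windows;*

*(ii) $E_a\min(v,f_{a,b})\ge C_{a,b}(v)$ for all $v\in[0,\bar V]$, with equality at $v=\bar V$.*

By (ii), $e_{a,b}$ is a mean-preserving spread of $f_{a,b}$, so a firm with concave revenue curves weakly prefers $f$. By (i), the variation that remains within a rectangle charges more to longer windows. Under Assumption 2, the firm wants the opposite.

### 3.3. From Tilings to Cycles

**Lemma 3 (Ironing).** *Suppose Assumptions 1 and 2 hold. If $f$ takes values in $[0,\bar p]$ and is nondecreasing under inclusion on a rectangle $Q$, then*
$$\sum_{[a,b]\in Q}R_{b-a+1}(f_{a,b})\le\max_{y\in[0,\bar p]}\sum_{[a,b]\in Q}R_{b-a+1}(y).$$

Ironing leaves one price $y_t$ for each rectangle. These prices need not be implementable, because customers assigned to $t$ would move to a cheaper child. The next lemma shows that this constraint costs nothing. Let $W_T$ be the maximum of $\mathrm{Rev}_T$ over deterministic prices in $[0,\bar p]$.

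**Lemma 4 (Reordering).** *Under Assumptions 1 and 2, every tiling of $[1,T]$ and all prices $y_1,\dots,y_T\in[0,\bar p]$ satisfy*
$$\sum_{t=1}^T\sum_{[a,b]\in Q_t}R_{b-a+1}(y_t)\le W_T.$$

Together, the lemmas yield our main result.

**Theorem 1.** *Under Assumptions 1 and 2, $R^{\rm rand}=R^{\rm det}$. A deterministic cycle of length at most $2S$ is optimal among all policies.*

When customers plan over horizons such as a day, a week, and four weeks, the optimal cycle has a simple form.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, the window lengths with positive mass are $n_1<\dots<n_k$, and each divides the next. Then, for some prices $y_0\ge y_1\ge\dots\ge y_k$, the following is optimal among all policies: charge $y_i$ in period $t$ if $n_i$ is the largest of these lengths that divides $t$, and charge $y_0$ if none does.*

## 4. Arbitrary Demand

We now drop both assumptions. A rectangle with $A$ rows and $B$ columns contains
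$$h_{A,B}(n)=\big(\min\{n,A,B,A+B-n\}\big)^+$$
windows of length $n$. Fix a policy and a horizon $T$. Let $\Pi_n(v)$ be the expected payment of a customer with valuation $v$, summed over all windows of length $n$ in $[1,T]$. This is defined for every $n\ge1$, whether or not that class is present.

**Lemma 5 (Payment Decomposition).** *For each $v$, the sequence $(\Pi_n(v))_{n\ge1}$ is a nonnegative linear combination of the sequences $h_{A,B}$.*

Thus any homogeneous linear inequality that holds for all rectangles also holds for payments under every stochastic policy. We apply this twice.

Let $\nu(t)$ be the exponent of the largest power of two dividing $t$. A *nested calendar* is a deterministic policy of the form
$$p_t=y_{\min\{\nu(t),J\}},\qquad y_0\ge y_1\ge\dots\ge y_J.$$

**Theorem 2.** *For arbitrary demand, some nested calendar with at most $\lfloor\log_2N\rfloor+2$ distinct prices earns at least $\kappa R^{\rm rand}$, where $\kappa=1/\sqrt2-1/4>0.457$.*

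**Theorem 3.** *For arbitrary demand,*
$$R^{\rm rand}\le\Big(1+\tfrac12\lceil\log_2N\rceil\Big)R^{\rm fix}.$$
*When $N$ is a power of two, there are instances in which nested calendars come arbitrarily close to this factor.*

## 5. When Surprise Pays

We say that the history is *hidden* if a customer knows the policy and the date, but observes prices and announcements only from her arrival onward. Hiding the history does not affect deterministic policies.

**Proposition 1.** *In each of the following cases, there is an instance in which a stochastic policy earns strictly more than $R^{\rm det}$:*

*(a) the history is public and Assumption 1 holds;*

*(b) the history is public, Assumption 2 holds, and all revenue curves are quasiconcave;*

*(c) the history is hidden and both assumptions hold.*

With a public history, Theorem 2 limits the gain to a factor below 2.19. With a hidden history, there is no constant limit.

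**Theorem 4.** *For every integer $K\ge1$, there is an instance with $N=K2^{K+1}$ in which a policy with hidden history earns at least $K/(16\mathrm e)$ times the optimal revenue with public history.*

These instances use widely dispersed valuations and are not required to satisfy Assumptions 1 and 2. The gain arises because customers who have been in the market longer know more, which gives the firm a second way to sort them.

## 6. Consumer Stockpiling

Besbes and Lobel (2015) also study consumers who are always present, consume one unit per period when they have one, and can store a limited number of units. For deterministic prices, they prove that this model is equivalent to the window model. The equivalence extends to random prices.

**Proposition 2.** *Suppose consumers with storage capacity $n-1$ have mass $\gamma_n$ and valuation distribution $F_n$. Under any policy, it is optimal for such a consumer to buy the unit for date $b$ as a customer with window $[\max(1,b-n+1),b]$ would. With this behavior, the revenue rate is the same as in §2, so Theorems 1–3 and Corollary 1 apply.*

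Since these consumers never leave the market, their history is automatically public.

## 7. Conclusions

With a public history, concave revenue curves, and monopoly prices that fall with patience, a firm loses nothing by publishing its sales calendar. For any demand, as long as the history is public, nested sales capture a constant fraction of what any price process can earn. Within this model, unbounded gains from surprise require customers who cannot see the past.

We have not determined the worst-case value of $R^{\rm rand}/R^{\rm det}$. Our results place it strictly above 1 and below 2.19. It would also be useful to know which forms of nonstationary demand preserve Theorem 1, since the smoothing lemma itself does not depend on demand.

## Appendix. Proofs

**Proof of Lemma 1.** The cost formula follows from (1)–(3) by backward induction on $a$. Expected utility is therefore $U(v)=E(v-e_{a,b})^+$.

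Let $x$ be the purchase probability of a customer with $v<\bar V$. Any $v'>v$ can imitate her, so $U(v')\ge U(v)+(v'-v)x$. Taking the right derivative gives $x\le P(e_{a,b}\le v)$.

Conversely, if $e_{a,b}\le v$, then $z:=z_t(e_{t+1,b})\le v<\bar V$ for some $t\in[a,b]$. Hence
$$p_t=E_t\min(z,e_{t+1,b})\le E_tC_{t+1,b}(v),$$
and she buys by period $t$. Thus $x=P(e_{a,b}\le v)$. For $v=\bar V$, both sides equal one. Her expected payment is $vx-U(v)=E[e_{a,b}\mathbf 1\{e_{a,b}\le v\}]$. Integrating over valuations gives the revenue formula. □

**Proof of Lemma 2.** We add rows in the order $s=T,T-1,\dots,1$. Suppose a tiling of $[s+1,T]$ and its entries have been constructed.

Let $s+1=t_1<\dots<t_k$ be the dates whose rectangles meet row $s+1$. These are the root and its successive left children. Put $t_0=s$ and $t_{k+1}=T+1$, with $k=0$ when $s=T$. Call the sets of deadlines $[t_i,t_{i+1}-1]$ *segments*. For $i\ge1$, segment $i$ is the set of columns of $Q_{t_i}$.

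For any $j\in\{1,\dots,k+1\}$, we obtain a tiling of $[s,T]$ as follows. Give $s$ the windows $[s,b]$ with $b<t_j$, and extend $Q_{t_i}$ to row $s$ for each $i\ge j$. In this tiling, $s$ is the root of $[s,t_j-1]$, and $[s+1,t_j-1]$ keeps its old tiling. It remains to define the new row and choose $j$.

*The new row.* Put $x_s=\bar V$ and $x_b=f_{s+1,b}$ for $b>s$. By induction, $x$ is nondecreasing on each segment, and $E_sx_b=E_sC_{s+1,b}(\bar V)$ is nonincreasing in $b$. Let
$$d=\max\{b\in[s,T]:E_sx_b\ge p_s\},$$
which is $\mathcal F_s$-measurable. Define
$$\bar x_b=\begin{cases}\max_{b\le c\le d}x_c,&b\le d,\\ x_b,&b>d,\end{cases}\qquad \zeta_b=z_s(\bar x_b),\qquad f_{s,b}=\min(\zeta_b,\bar x_b).$$

*Property (ii).* By (2), the inequality $\bar x_b\ge x_b$, and induction,
$$E_s\min(v,f_{s,b})=\min\{p_s,E_s\min(v,\bar x_b)\}\ge\min\{p_s,E_sC_{s+1,b}(v)\}=C_{s,b}(v).$$
Take $v=\bar V$. On the event $b\le d$, both sides equal $p_s$. On the event $b>d$, we have $\bar x_b=x_b$, so equality holds again.

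*Property (i).* We make two observations.

First, $\zeta_b$ is nondecreasing in $b$. Indeed, $\bar x_b$ is nonincreasing on $[s,d]$, and $\zeta_b=\bar V$ for $b>d$.

Second, $\bar x$ is nondecreasing on each segment. Because $x$ is nondecreasing there, $\bar x$ is constant on the part of the segment in $[s,d]$. If the segment contains $d$, this constant is $x_d$, and afterward $\bar x=x$.

It follows that $f_{s,\cdot}$ is nondecreasing on each segment. Now let $j$ be the first index in $\{1,\dots,k\}$ with $\bar x_{t_j}\le\zeta_{t_j}$, or $k+1$ if there is none.

For $b\ge t_j$ we have $\bar x_b\le\zeta_b$. This follows from monotonicity if $b\le d$, and from $\zeta_b=\bar V$ otherwise. Hence $f_{s,b}=\bar x_b\ge f_{s+1,b}$, and every extended rectangle satisfies (i).

In the new rectangle $Q_s$, only the segment boundaries $t_i$ with $1\le i<j$ remain to be checked. At each of them,
$$f_{s,t_i}=\zeta_{t_i}\ge\zeta_{t_i-1}\ge f_{s,t_i-1}.$$
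All other rectangles are unchanged. □

**Proof of Lemma 3.** Let $\bar f_n$ be the average of $f$ over the windows of length $n$ in $Q$. We first show that $\bar f_n\le\bar f_{n+1}$.

List the windows of lengths $n$ and $n+1$ by arrival date. If the lists have equal size, they can be matched so that each short window lies inside its partner. Otherwise, their sizes differ by one, and the $i$th member of the smaller list is comparable under inclusion with the $i$th and $(i+1)$st members of the larger list. Such a matching then exists after deleting any one member of the larger list. Averaging over the deleted member proves the claim.

Since $\bar f_n$ is nondecreasing and $m_n$ is nonincreasing, we have $\min(\bar f_k,m_k)\le\max(\bar f_n,m_n)$ for all $k,n$. Therefore
$$y=\max_k\min(\bar f_k,m_k)$$
lies between $\bar f_n$ and $m_n$ for every $n$, and concavity gives $R_n(y)\ge R_n(\bar f_n)$. By Jensen's inequality, $R_n(\bar f_n)$ is at least the average of $R_n(f)$ over the windows of length $n$. Summing over $n$ finishes the proof. □

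**Proof of Lemma 4.** We use only that the $R_n$ are continuous and concave with ordered maximizers. Subtracting $\varepsilon(p-m_n)^2$ from each $R_n$, $n\le T$, preserves the maximizers and changes both sides by at most $\varepsilon T^2\bar p^2$. We may therefore assume strict concavity.

Choose a tiling and prices that maximize the left side. Keeping these prices, choose among the maximizing tilings one that minimizes $\sum_t|Q_t|y_t$. We claim that no child is cheaper than its parent.

Suppose that $u$ is a child of $t$ with $y_u<y_t$. By symmetry, assume $u>t$. Write
$$Q_t=[\alpha,t]\times[t,\beta],\qquad Q_u=[t+1,u]\times[u,\beta].$$
Rotating the tree so that $u$ becomes the root of $[\alpha,\beta]$ transfers the block $X=[\alpha,t]\times[u,\beta]$ from $Q_t$ to $Q_u$. It changes no other assignment.

Fix $y\in(y_u,y_t)$, and let $r_n$ be the right derivative of $R_n$ at $y$. By Assumption 2, there is an $n^*$ such that $r_n\ge0$ for $n<n^*$ and $r_n\le0$ for $n\ge n^*$. Put $B=\beta-u+1$. Over the columns $[u,\beta]$, the revenue of row $a$ has right derivative $D(u-a+1)$, where
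$$D(k)=r_k+\dots+r_{k+B-1}.$$

The price $y_u$ maximizes the strictly concave revenue of $Q_u$, so some row of $Q_u$ has $D(k)<0$. In particular, $k+B-1\ge n^*$. It follows that $D(k')\le0$ for all $k'>k$. If $k'\ge n^*$, every term is nonpositive. If $k'<n^*$, passing from $D(k)$ to $D(k')$ removes nonnegative terms and adds nonpositive ones.

Every row of $X$ has such an index $k'>k$. The revenue of $X$ is therefore nonincreasing on $[y_u,y_t]$. The rotation preserves optimality and strictly lowers $\sum_t|Q_t|y_t$, a contradiction.

Consequently, $y_t$ is the lowest price in the interval rooted at $t$, and hence in every window of $Q_t$. The left side is then the revenue of the deterministic sequence $(y_t)$. □

**Proof of Theorem 1.** Fix a policy and $T$. By (1), replacing each $p_t$ by $\min(p_t,\bar p)$ leaves $C_{a,b}(v)$ unchanged for $v\le\bar p$. Apply Lemma 2 to these prices, with $\bar p$ in place of $\bar V$. With $e'_{a,b}=\min(e_{a,b},\bar p)$, we obtain
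$$E\min(v,f_{a,b})\ge E\min(v,e'_{a,b})\quad(v\le\bar p),\qquad Ef_{a,b}=Ee'_{a,b}.$$
A continuous concave function on $[0,\bar p]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $\min(v,\cdot)$. Assumption 1 thus gives
$$E R_n(e_{a,b})\le E R_n(e'_{a,b})\le E R_n(f_{a,b}).$$
Applying Lemmas 3 and 4 to each realization of the tiling yields $\mathrm{Rev}_T\le W_T$.

Repeat forever a sequence that attains $W_T$. Revenues are nonnegative, so this policy earns at least $W_T/T$ per period. It uses finitely many prices. By the cycle bound in §2, some cycle of length at most $2S$ with prices in $[0,\bar p]$ does at least as well. By continuity and compactness, there is a best such cycle. Its rate is at least $\mathrm{Rev}_T/T$ for every policy and every $T$. □

**Proof of Corollary 1.** By the preceding proof, it suffices to optimize over cycles with prices in $[0,\bar p]$. Let $x_n(y)$ be the fraction of windows of length $n$ that contain a price at most $y$. Using right derivatives, the revenue rate is
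$$\sum_nR_n(\bar p)-\int_0^{\bar p}\sum_nR_n'(y)x_n(y)\,dy.$$
A gap of length $g$ between consecutive dates priced at most $y$ contributes $\min(n,g)$ such windows. Hence $(x_n(y))_n$ is a mixture of the vectors $(\min(1,n/g))_n$, where $g=\infty$ is allowed. The contribution of level $y$ is therefore at most $\max_g\Phi(y,g)$, where
$$\Phi(y,g)=-\sum_nR_n'(y)\min(1,n/g).$$

This function is piecewise linear in $1/g$, so it has a maximizer in $\{n_1,\dots,n_k,\infty\}$. Let $g(y)$ be the smallest one. For $g<g'$, concavity makes $\Phi(y,g)-\Phi(y,g')$ nondecreasing in $y$. Thus $g(y)$ is nonincreasing, and by divisibility its sets of multiples grow with $y$.

Set $p_t=\inf\{y<\bar p:g(y)\text{ divides }t\}$, with $p_t=\bar p$ if this set is empty. This policy has the stated form and attains the bound for almost every $y$. □

**Proof of Lemma 5.** Fix $v$. Let $d_t$ be the largest $b\in[t,T]$ with $p_t\le E_tC_{t+1,b}(v)$, or $t-1$ if there is none. A customer with window $[a,b]$ buys at
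$$\tau(a,b)=\min\{t\in[a,b]:d_t\ge b\},$$
where $\min\emptyset=\infty$ and $p_\infty=0$.

When $d_t\ge t$, define the successor $\sigma(t)=\tau(t,d_t+1)$, with $\sigma(t)=\infty$ if $d_t=T$, and put
$$\rho_t=p_t-E_tp_{\sigma(t)}.$$
If $d_t<T$, a customer with deadline $d_t+1$ declines $p_t$. Her expected cost, and hence her expected payment, is then below $p_t$. So $\rho_t\ge0$ in all cases.

The *chain* of $[a,b]$ consists of the finite terms of the increasing sequence of stopping times $\tau(a,b),\sigma(\tau(a,b)),\dots$. Let $D_u$ be the set of windows whose chain contains $u$. Telescoping gives
$$E\,p_{\tau(a,b)}=E\sum_{u:\,d_u\ge u}\rho_u\,\mathbf 1\{[a,b]\in D_u\}.\tag{4}$$
It suffices to show that each $D_u$ is a disjoint union of rectangles.

If $t=\tau(a,b)<\infty$, then $\tau(a,c)=t$ for $b\le c\le d_t$, and the next deadline buys at $\sigma(t)$. So the chain lists the distinct values of $\tau(a,b),\tau(a,b+1),\dots$ before the first infinite one. The rows $a$ with $\tau(a,d_u)=u$ form an interval $[\alpha,u]$. Thus $[a,b]\in D_u$ exactly when
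$$\alpha\le a\le u,\qquad b\le d_u,\qquad \tau(a,c)<\infty\ \text{ for all }c\in[b,d_u].$$

Let
$$Z=\{t\in[\alpha,u]:\tau(t,c)<\infty\text{ for all }c\in[t,d_u]\}.$$
We claim that $D_u$ consists of the windows in $[\alpha,d_u]$ that meet $Z$. If such a window contains $t\in Z$, then $a\le u$ and $\tau(a,c)\le\tau(t,c)<\infty$ for $c\in[b,d_u]$. So the window belongs to $D_u$.

Conversely, let $[a,b]\in D_u$ and $t=\tau(a,b)\le u$. Then $\tau(t,c)=t$ for $c\in[t,b]$, and $\tau(t,c)=\tau(a,c)$ for $c\ge b$. So $t\in Z$, which proves the claim.

Classify the windows of $D_u$ by their first element $t\in Z$. Each class is a rectangle $[t^-+1,t]\times[t,d_u]$, where $t^-$ is the preceding element of $Z$, or $\alpha-1$ if there is none. Summing (4) over windows of length $n$ proves the lemma. □

The next proofs use the following facts, which are immediate from the definition of $h=h_{A,B}$. If $H=h(n)>0$, then
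$$H\le\min(n,A,B),\qquad h(k)\ge\min(k,H)\ \ (k\le n),\qquad h(k)\ge H-(k-n)\ \ (k\ge n).\tag{5}$$

**Proof of Theorem 2.** Fix a policy and $T$, and let $K=\lfloor\log_2N\rfloor$. Draw a realization of the policy and an independent uniform deadline $b\in[1,T]$. For $\ell=1,2,4,\dots,2^{K+1}$, put $q_\ell=e_{b-\ell+1,b}$ if $\ell\le b$, and $q_\ell=0$ otherwise. By (3), $q_\ell$ is nonincreasing in $\ell$. By Lemma 1,
$$E[q_\ell\mathbf 1\{q_\ell\le v\}]=\Pi_\ell(v)/T.$$
Each draw defines a nested calendar with $J=K+2$, $y_0=q_1$, and $y_j=q_{2^{j-1}}$ for $j\ge1$. It has at most $K+2$ distinct prices.

Fix $n\le N$. Let $\ell=2^i\le n<2\ell$ and $x=n/\ell$. The fractions of length-$n$ windows in which the largest value of $\min\{\nu(t),J\}$ equals $i$, $i+1$, and $i+2$ are, respectively, $1-x/2$, $x/4$, and at least $x/8$. These windows face the prices $q_{\lceil\ell/2\rceil}$, $q_\ell$, and $q_{2\ell}$. We claim that every $h=h_{A,B}$ satisfies
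$$\Big(1-\frac x2\Big)h(\lceil\ell/2\rceil)+\frac x4h(\ell)+\frac x8h(2\ell)\ge\kappa h(n).\tag{6}$$

We may assume $H=h(n)>0$. If $H\le\ell$, then (5) bounds the first two terms below by $(1-x/2)H/2+xH/4=H/2$. If $H>\ell$, then (5) bounds the left side, divided by $H$, below by
$$\frac x8+\frac{\ell}{H}\Big(\frac12-\frac{x(2-x)}8\Big)\ge\frac1{2x}+\frac x4-\frac14\ge\frac1{\sqrt2}-\frac14.$$
The first inequality uses $H\le x\ell$. This proves (6).

By Lemma 5, (6) also holds with $\Pi_\cdot(v)$ in place of $h$. Averaged over draws and arrival dates, a customer of class $n$ with valuation $v$ therefore pays at least $\kappa\Pi_n(v)/T$. So the calendars earn at least $\kappa\,\mathrm{Rev}_T/T$ on average.

A best calendar of this form exists, because the $R_n$ are upper semicontinuous and the set of ordered price vectors is compact. It earns at least $\kappa\,\mathrm{Rev}_T/T$ for every policy and every $T$. □

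**Proof of Theorem 3.** Let $K=\lceil\log_2N\rceil$. We claim that, for $n\le2^K$ and every $h=h_{A,B}$,
$$h(n)\le h(1)+\frac12\sum_{k=1}^Kh(2^k).\tag{7}$$
Suppose $H=h(n)>0$, and let $2^i\le H<2^{i+1}$. By (5), the terms through $k=i$ sum to at least $1+\frac12(2^{i+1}-2)=2^i$. If $H>2^i$, then $i+1\le K$, and $A,B\ge H$ gives $h(2^{i+1})\ge2H-2^{i+1}$. This term supplies the remaining $H-2^i$.

By Lemma 5, (7) holds for $\Pi_\cdot(v)$. For any fixed length $\ell$, Lemma 1 gives
$$\sum_n\gamma_n\int\Pi_\ell(v)\,dF_n(v)=\sum_aE\sum_nR_n(e_{a,a+\ell-1})\le TR^{\rm fix}.\tag{8}$$
Combining (7) and (8) proves the upper bound.

For tightness, let $N=2^K$. For $k=0,\dots,K$, give class $2^k$ the single valuation $\varepsilon^k$ and mass $\varepsilon^{-k}$. Then $R^{\rm fix}\le1/(1-\varepsilon)$. Under the calendar $p_t=\varepsilon^{\min\{\nu(t),K\}}$, half of each class with $k<K$ pays its full valuation, and so does the whole last class. The revenue rate is at least $1+K/2$. Let $\varepsilon\to0$. □

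**Proof of Proposition 1.** For each class that is present, let $R_n(p)=\Lambda p$ on $[0,1]$, and continue $R_n$ piecewise linearly with the slopes given below. For large $\Lambda$, the ratio $R_n(p)/p$ is positive and nonincreasing, so this defines a valid demand curve. We measure revenue in excess of that earned by the constant price $\bar V$.

Deterministic prices may be restricted to the breakpoints in $[1,\bar V]$. To see this, raise all prices below 1 to 1, and round within each linear piece using a common uniform threshold. These operations commute with minima and do not lower expected revenue. By the cycle bound, we need only consider cycles.

For each linear piece $[y,y']$, a gap of length $g$ between consecutive dates priced at most $y$ contributes
$$\Gamma_{[y,y']}(g)=\sum_n\big(R_n(y)-R_n(y')\big)\min(n,g).$$
The excess revenue of a cycle is the sum of these contributions. Each stochastic policy below concatenates independent blocks, so its rate is the expected block revenue divided by the expected block length.

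*(a)* Let $\bar V=14$. Classes $1,2,3,5$ have slopes $(4,-3,2,-1)$ on $[1,13]$ and $(4,-4,2,-1)$ on $[13,14]$. All curves are concave, and the contributions are as follows.

| $g$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\Gamma_{[1,13]}$ | −24 | 0 | −12 | 0 | 12 |
| $\Gamma_{[13,14]}$ | −1 | 2 | 1 | 2 | 3 |

A stretch of length $G$ between consecutive dates priced at 1 earns at most $G$ if $G\le4$, at most 15 if $G=5$, and at most $12+G$ if $G\ge6$. A cycle with no such dates earns at most 1 per period. Every deterministic rate is therefore at most 3.

Without announcements, use the block $(1,14,13,14)$ with probability $1/13$ and the block $(1,14,13,14,14)$ otherwise. Evaluated at window minima, these blocks earn 4 and 15.

At the price 13, the expected price two periods later is 13, so the cap for that deadline is 14. The only windows affected are those of lengths 3 and 4 that end the long block. Their effective price rises from 13 to 14, which adds 2 to revenue. The rate is
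$$\frac{4+12\cdot17}{4+12\cdot5}=\frac{13}4>3.$$

*(b)* Let $\bar V=17$. Classes $2,3,4$ have slopes $(0,2,-3)$ on $[13,14]$ and $(6,-6,0)$ on $[16,17]$. All curves are constant on $[1,13]$ and on $[14,16]$. They are quasiconcave, with maximizers $17\ge14\ge13$.

Here $\Gamma_{[13,14]}(g)$ equals $g$ for $g\le3$ and 6 otherwise, while $\Gamma_{[16,17]}(g)=6\cdot\mathbf 1\{g\ge3\}$. A stretch of length $G$ between consecutive dates priced at most 13 earns at most
$$\Gamma_{[13,14]}(G)+6\lfloor G/3\rfloor\le3G.$$
A cycle with no such dates earns at most 2 per period. Again, every deterministic rate is at most 3.

Without announcements, use the blocks
$$(1,17,17,14,17,17),\qquad(1,17,17,14,13,17),\qquad(1,17,17,14,13)$$
with probabilities $4/8$, $3/8$, and $1/8$. Evaluated at window minima, they earn 18, 14, and 13.

At the price 13, the cap for the next period's deadline is 17. At the price 14, the caps for the next two deadlines are 15 and $111/7$, both in the flat range $[14,16]$. Revenue therefore changes only for windows that end the second block. For classes 2, 3, and 4, their effective prices rise from 13 to $17$, $111/7$, and $111/7$, which adds $6+2-3=5$. The rate is
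$$\frac{4\cdot18+3\cdot19+13}{4\cdot6+3\cdot6+5}=\frac{142}{47}>3.$$

*(c)* Let $\bar V=5$. Classes 2 and 3 have slopes 3 and $-2$ on $[1,5]$, so both assumptions hold. Since $\Gamma_{[1,5]}(g)=8\min(3,g)-12\min(2,g)\le0$, no deterministic policy has positive excess revenue.

Use blocks $(5,4,Y,5)$, where $Y=1$ with probability $1/4$ and $Y=5$ otherwise. Announce $Y$ in the first period of its block. Lemma 1 applies to each arrival cohort with its own filtration, and by linearity only mean effective prices matter. For the four arrival positions, these means are $(4,4,4,5)$ for class 2 and $(13/4,4,4,4)$ for class 3. The excess revenue per block is $-3\cdot3+2\cdot\frac{19}4=\frac12>0$. □

**Proof of Theorem 4.** Let $M=2^K$ and $\bar V=1$, so that $N=2KM$. For $k=0,\dots,K-1$ and $j=1,\dots,KM$, introduce a customer type with
$$\text{window length }n_k=(2K-k)M,\qquad\text{valuation }v_{jk}=2^kM^{-j},\qquad\text{mass }1/v_{jk}.$$

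*Public history.* The valuations are distinct powers of two, so $R^{\rm fix}\le2$. All window lengths lie in $[\ell,2\ell]$, where $\ell=(K+1)M$. By (5), $h(n_k)\le2h(\ell)$ for every $h=h_{A,B}$. Lemma 5 and (8) give $R^{\rm rand}\le4$.

*Hidden history.* Repeat independent seasons of length $2N$. A season begins with $N$ periods at price 1, followed by $K$ blocks of length $2M$. Call the first $M$ periods of each block *steps*, and number the steps $j=1,\dots,KM$ across the season.

Draw independent uniform variables $U_j\in[0,1]$. Step $j$ has price $M^{-j}$, unless $U_i\le1/M$ for some earlier step $i$ of the same block. All other prices are 1. For a block that starts in period $s$, and for each $k$, announce in period $s+2M-n_k$ which of the block's steps satisfy $U_j\le2^k/M$.

Consider a customer of type $(j,k)$ whose deadline is in the second half of the block containing step $j$. She arrives in $[s+M-n_k+1,\;s+2M-n_k]$. She therefore hears exactly those announcements about this block that have index at least $k$. Every price in her window before step $j$ exceeds her valuation.

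With probability at least
$$(1-1/M)^{M-1}\,\frac{2^k}M\ge\frac{2^k}{\mathrm eM},$$
the price $M^{-j}$ is offered and $U_j\le2^k/M$. She then assigns probability $2^{-k}$ to the event $U_j\le1/M$, in which no further discount comes before her deadline. Waiting costs her at least $2^{-k}v_{jk}=M^{-j}$, so she buys.

Her expected payment is thus at least $v_{jk}/(\mathrm eM)$. There are $M$ such deadlines, so each of the $K^2M$ types contributes at least $1/\mathrm e$ per season. Dividing by the season length $4KM$ gives a rate of at least $K/(4\mathrm e)$, against at most 4 with public history. □

**Proof of Proposition 2.** Assign units to consumption dates in first-in, first-out order. A unit bought in period $t$ is then assigned a date in $[t,t+n-1]$, and this date is known at purchase. Every feasible purchasing policy therefore induces a stopping rule for the window of each consumption date. The expected surplus for that date is at most the value of the corresponding stopping problem.

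These bounds can be attained simultaneously. By monotonicity of (1) in the deadline, the optimal rules buy in period $t$ for all uncovered dates up to some cutoff no later than $t+n-1$. The covered future dates thus always form an initial interval of length at most $n-1$, so the resulting policy is feasible. Its payments agree with those of §2 up to bounded boundary terms, which do not affect long-run rates. □
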